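# On the $p$-Weiss property of normal semigroups for $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which normal generators of bounded semigroups on Hilbert spaces have the $p$-Weiss property when $1<p<2$. For scalar inputs the answer is arithmetic: the spectrum, weighted by a local capacity, has to satisfy Rudin's $\Lambda(p')$-inequality uniformly over all dyadic scales. In contrast to the case $p=2$, the same condition is necessary and sufficient for Hilbert input spaces. We deduce a characterization for all exponentially stable groups on Hilbert spaces, and we show that any number in $(1,2)$ can be the critical exponent. For the uniformly damped Schrödinger equation on an interval, the scalar $p$-Weiss property for all $4/3<p<2$ is equivalent to Rudin's conjecture on the squares. For normal generators we also treat arbitrary Banach input spaces.

**Keywords:** admissible operator, Weiss conjecture, normal semigroup, Laplace–Carleson embedding, $\Lambda(q)$-set.

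**Mathematics Subject Classification (2020):** 93B28, 93C25, 47D06, 42A55.

## 1 Introduction

### 1.1 Admissibility and the Weiss property

Let $A$ generate a bounded $\mathrm C_0$-semigroup $T$ on a complex Hilbert space $X$, with extrapolation space $X_{-1}$. Let $U$ be a Banach space and $B\in\mathcal L(U,X_{-1})$. To the system $\dot x=Ax+Bu$ we associate the map
$$\Phi_Bu=\int_0^\infty T(t)Bu(t)\,\mathrm dt,$$
defined for $u\in \mathrm L^p([0,\infty),U)$ with bounded support. The operator $B$ is (infinite-time) *$p$-admissible* if $\|\Phi_Bu\|_X\le C\|u\|_p$ for all such $u$. The least such $C$ is denoted by $\|\Phi_B\|$. If $U=\mathbb C$, we identify $B$ with an element $b\in X_{-1}$. Testing with exponentials shows that $p$-admissibility implies
$$\sup_{\operatorname{Re}\lambda>0}(\operatorname{Re}\lambda)^{1/p}\|R(\lambda,A)B\|<\infty. \tag{1.1}$$

**Definition 1.1.** The generator $A$ has the *scalar*, *Hilbert* or *Banach $p$-Weiss property* if (1.1) implies $p$-admissibility whenever $U$ is $\mathbb C$, a Hilbert space or a Banach space, respectively.

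### 1.2 $\Lambda(q)$-sets

From now on $1<p<2$, $p'$ is the conjugate exponent, and
$$\alpha:=2/p'\in(0,1).$$
Write $\hat f(n)=\int_0^{2\pi}e^{-int}f(t)\,\mathrm dt$. For a weight $w\colon\mathbb Z\to[0,\infty)$, let $K_p(w)\in[0,\infty]$ be the least constant in
$$\sum_{n\in\mathbb Z}w(n)|\hat f(n)|^2\le K_p(w)\,\|f\|_{\mathrm L^p(0,2\pi)}^2 .$$
A set $F\subset\mathbb Z$ is a *$\Lambda(p')$-set* in the sense of Rudin [17] if and only if $K_p(\mathbf 1_F)<\infty$. By duality, $K_p(\mathbf 1_F)$ is also the least $K$ for which
$$\Big\|\sum_{n\in F}a_ne^{int}\Big\|_{p'}^2\le K\sum_{n\in F}|a_n|^2.$$
The class of $\Lambda(p')$-sets is closed under subsets, reflection, translations and finite unions, and hence under bounded neighbourhoods in $\mathbb Z$. It does not contain $\mathbb Z$.

### 1.3 Current state of the theory

The Weiss property goes back to [18]. For the exponent $2$, every normal generator has the scalar property by Carleson's embedding theorem, see Ho and Russell [9] and Weiss [18, 19]. Hansen and Weiss [8] allowed Hilbert input spaces for exponentially stable diagonal semigroups that are analytic or invertible. For general normal generators this extension fails, by the results of Nazarov, Pisier, Treil and Volberg [15].

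For $p<2$, the analytic case is understood through the work of Haak and Kunstmann [5]. In particular, non-positive self-adjoint operators have the Banach $p$-Weiss property; see Preußler and Schwenninger [16, Proposition 5.4]. They also show that the Weiss property allows one to test admissibility on the individual elements $Bv$, $v\in U$ [16, Theorem 5.2], and they express admissibility for normal semigroups as a Laplace–Carleson embedding [16, Proposition 3.3].

For non-analytic diagonal semigroups on $\ell^q$ and $p<2$, the characterizations of Haak [4] and of Jacob, Partington and Pott [10, 11] require $p'\le q$; see also the overview in [12, Section 2.1]. This excludes Hilbert state spaces.

### 1.4 Aims

The results of [16] suggest the following question, which to our knowledge has not been considered: *which normal generators have the $p$-Weiss property when $1<p<2$?* We prove the following.

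1. For bounded normal semigroups, the scalar and the Hilbert $p$-Weiss property are equivalent. They hold if and only if $\sup_kK_p(w_k)<\infty$, where the weight $w_k$ describes the spectrum at resolution $2^k$ (Theorem 3.2).
2. For exponentially stable groups, normal or not, both properties hold if and only if every set $\{n\in\mathbb Z:\|R(in,A)\|\ge\varepsilon\}$, $\varepsilon>0$, is a $\Lambda(p')$-set (Theorem 3.4).
3. For bounded normal semigroups, the Banach $p$-Weiss property, which is the version defined in [16], holds if and only if the $w_k$ are bounded in $\ell^1$. If the semigroup is also strongly stable, the converse of [16, Theorem 5.2] holds (Section 5).

The main new step is Lemma 3.1. It shows that the Weiss property forces the spectrum to be sparse, by locating a badly behaved input element on a random Bohr set. Arithmetic progressions as obstructions to such Fourier estimates go back to Rudin [17]; see Hambrook and Łaba [7] for fractal measures. To combine the scales we use the argument of Christ and Kiselev [2], which Kovač [13] applied in a related way to maximal Fourier restriction.

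## 2 Admissibility one scale at a time

### 2.1 Carleson squares and spectral weights

Unless stated otherwise, $A$ is normal, $T$ is bounded and $E$ is the spectral measure of $-A$. The projections $E(S)$ extend to $X_{-1}$, and they map $X_{-1}$ boundedly into $X$ if $S$ is bounded. For $b\in X_{-1}$, the formula $\mu_b(S)=\|E(S)b\|_X^2$ therefore defines a locally finite measure. It is finite exactly when $b\in X$, and then its total mass is $\|b\|^2$.

For a dyadic interval $I=I_{k,n}=[n2^k,(n+1)2^k)$, $k,n\in\mathbb Z$, let
$$Q_I=\{z: 0\le\operatorname{Re}z<|I|,\ \operatorname{Im}z\in I\},\qquad Q_I^+=\{z\in Q_I:\operatorname{Re}z\ge|I|/2\}.$$
We abbreviate $Q_n=Q_{[n,n+1)}$ and set
$$\Pi_k=E(\{\operatorname{Re}z<2^k\}),\qquad P_k=\Pi_k-\Pi_{k-1}.$$
Finally, put
$$[b]=\sup_{I\text{ dyadic}}|I|^{-\alpha}\mu_b(Q_I),\qquad [B]=\sup_{\|v\|\le1}[Bv].$$

The following reformulation of (1.1) is standard.

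**Lemma 2.1.** *The square of the supremum in (1.1) is comparable to $[B]$, with constants depending only on $p$.*

*Proof.* We have $\|R(\lambda,A)b\|^2=\int|\lambda+z|^{-2}\,\mathrm d\mu_b(z)$. If $y$ is the left endpoint of $I$ and $\lambda=|I|-iy$, then
$$\mu_b(Q_I)\le5|I|^2\|R(\lambda,A)b\|^2. \tag{2.1}$$
This gives one inequality, because $2-2/p=\alpha$.

Conversely, the set $\{z:\operatorname{Re}z\ge0,\ |\lambda+z|<\rho\}$ is covered by three dyadic squares of side less than $2\rho$. Its measure is thus at most $3(2\rho)^\alpha[b]$. Summing over the annuli $2^j\le|\lambda+z|/\operatorname{Re}\lambda<2^{j+1}$, $j\ge0$, gives $\|R(\lambda,A)b\|^2\lesssim(\operatorname{Re}\lambda)^{\alpha-2}[b]$. ∎

Let $\mathcal W=\{b\in X_{-1}:[b]<\infty\}$, with norm $[b]^{1/2}$. Let $\mathcal A$ be the space of $p$-admissible elements, with norm $\|\Phi_b\|$. The inclusions $\mathcal A\subset\mathcal W\subset X_{-1}$ are continuous. Both norms are suprema of seminorms that are continuous on $X_{-1}$, so both spaces are complete. The scalar $p$-Weiss property says that $\mathcal A=\mathcal W$.

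**Definition 2.2** (spectral weights and frequency sets). For $k,n\in\mathbb Z$ let
$$w_k(n)=2^{-k\alpha}\sup\{\|E(Q_{I_{k,n}})x\|^2: x\in X,\ [x]\le1\},\qquad F_k=\{n: E(Q^+_{I_{k,n}})\ne0\}.$$

A vector $x\in E(Q_I^+)X$ with $\|x\|^2=|I|^\alpha$ has $[x]=1$. Hence
$$\mathbf 1_{F_k}\le w_k\le1. \tag{2.2}$$

**Remark 2.3.** Recall that $T$ is strongly stable if and only if $E(i\mathbb R)=0$. In this case the weights are normalized Hausdorff contents. Given finitely many half squares $Q_J^+\subset Q_{I_{k,n}}$ with $E(Q_J^+)\neq0$, minimize $\sum_l|I_l|^\alpha$ over their coverings by dyadic squares $Q_{I_l}$. By the max-flow min-cut theorem, $2^{k\alpha}w_k(n)$ is the supremum of these minima. We will not need this description.

We will often *rescale*, that is, replace $(A,B)$ by $(2^{-k}A,2^{-k/p'}B)$. The new input map is
$$u\mapsto\Phi_B\big(2^{k/p}u(2^k\,\cdot)\big).$$
Rescaling therefore preserves $\|\Phi_B\|$. It also preserves $[B]$, and it turns $w_k,F_k,\Pi_k,P_k$ into $w_0,F_0,\Pi_0,P_0$.

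### 2.2 From one scale to all scales

**Lemma 2.4.** *Let $\beta(n)=\|E(Q_n)B\|^2$ and $c_0=e^{2\sqrt2\pi}$.*

*(a) If $u$ vanishes outside $[0,2\pi]$, then $\|\Pi_0\Phi_Bu\|\le c_0K^{1/2}\|u\|_p$. Here one can take $K=K_p(\beta)$ if $U$ is a Hilbert space, and $K=(2\pi)^\alpha\sum_n\beta(n)$ in general.*

*(b) If $U=\mathbb C$, then $K_p(\beta)\le c_0^2\|\Phi_B\|^2$.*

*Proof.* (a) In both cases we have
$$\sum_n\beta(n)\|\hat f(n)\|_U^2\le K\|f\|_p^2,\qquad f\in \mathrm L^p((0,2\pi),U). \tag{2.3}$$
For general $U$ this is Hölder's inequality. For a Hilbert space, apply the scalar inequality to the orthonormal coordinates $f_l$ of $f$ and use Minkowski's inequality $\sum_l\|f_l\|_p^2\le\|f\|_p^2$, as in [4, Proposition 4.1].

Since $\|(A+in)E(Q_n)\|\le\sqrt2$, we may expand $T(t)=e^{-int}e^{t(A+in)}$ on the range of $E(Q_n)$. This gives
$$E(Q_n)\Phi_Bu=\sum_{j\ge0}\frac{(A+in)^j}{j!}E(Q_n)B\,\widehat{t^ju}(n).$$
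Take $\ell^2$-norms in $n$, and apply (2.3) together with $\|t^ju\|_p\le(2\pi)^j\|u\|_p$.

(b) Write $B=b$ and argue in the same way, starting from
$$\hat f(n)E(Q_n)b=\sum_{j\ge0}\frac{(-A-in)^j}{j!}E(Q_n)\Phi_b(t^jf). \qquad ∎$$

The next lemma depends on $p<2$. The second part of its proof is the argument of Christ and Kiselev [2].

**Lemma 2.5.** *Let $U$ be a Banach space. Suppose that $\|\Pi_k\Phi_Bu\|\le M\|u\|_p$ for all $k\in\mathbb Z$ and all $u$ vanishing outside $[0,2^{-k}]$. Then $B$ is $p$-admissible and $\|\Phi_B\|\le C_pM$.*

*Proof.* Let $u$ have bounded support and $\|u\|_p=1$. Put $P_{-\infty}=E(i\mathbb R)$. We have to bound the $\ell^2$-norm of $(P_k\Phi_Bu)_{k\in\mathbb Z\cup\{-\infty\}}$. In the $k$-th term we split $u$ at the time $2^{-k}$, which is $\infty$ for $k=-\infty$.

*Late times.* For $k\in\mathbb Z$ and $m\ge1$, let $u_{k,m}$ be the restriction of $u$ to $[m2^{-k},(m+1)2^{-k})$. Since $\|T(m2^{-k})P_k\|\le e^{-m/2}$, the hypothesis gives
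$$\|P_k\Phi_Bu_{k,m}\|\le Me^{-m/2}\|u_{k,m}\|_p.$$
For fixed $m$ these intervals are disjoint, so $\sum_k\|u_{k,m}\|_p^2\le1$. The late times thus contribute at most $M\sum_{m\ge1}e^{-m/2}$.

*Early times.* Let $G(t)=\int_0^t\|u\|^p$ and $g_k=G(2^{-k})$. Then $g_k$ decreases to $0$ as $k\to\infty$. For an interval $H\subset[0,1]$ put $u_H=u\mathbf 1_{G^{-1}(H)}$. We have $\|u_H\|_p^p=|H|$, and $u\mathbf 1_{[0,2^{-k})}=u_{[0,g_k)}$ almost everywhere.

The indices with $g_k=1$ have a largest element $k^*\in\mathbb Z$, and $u$ vanishes outside $[0,2^{-k^*}]$. Together these indices contribute $\|\Pi_{k^*}\Phi_Bu\|\le M$.

For the other indices, let $H$ run through the left halves of the dyadic subintervals of $[0,1)$, and let $H'$ be the corresponding right half. If $g_k<1$, then $[0,g_k)$ is the disjoint union of those $H$ with $g_k\in H'$. At most one $H$ of each length occurs in this union.

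Fix $H$. If there are indices with $g_k\in H'$, they have a largest element $k^*$, and $u_H$ vanishes outside $[0,2^{-k^*}]$. Hence
$$\sum_{k:\,g_k\in H'}\|P_k\Phi_Bu_H\|^2\le\|\Pi_{k^*}\Phi_Bu_H\|^2\le M^2|H|^{2/p}.$$
We sum this over the at most $2^m$ intervals $H$ of length $2^{-m}$, and then use the triangle inequality in $m$. This yields
$$\Big(\sum_{k:\,g_k<1}\|P_k\Phi_Bu_{[0,g_k)}\|^2\Big)^{1/2}\le M\sum_{m\ge1}2^{m(1/2-1/p)}.$$
The series converges because $p<2$. ∎

## 3 Characterizations for normal semigroups and groups

### 3.1 A density estimate

For a weight $w$ on $\mathbb Z$ write $w(S)=\sum_{n\in S\cap\mathbb Z}w(n)$ and
$$D(w)=\sup\{|J|^{-\alpha}w(J): J\text{ dyadic},\ |J|\ge1\}.$$
Given a dyadic interval $J=[n_0,n_0+L)$ with $L\ge1$, let $\varphi_J$ be the $2\pi$-periodic function equal to $Le^{in_0t}$ on $[0,1/L)$ and to $0$ on $[1/L,2\pi)$. Since $\cos1>1/2$, we have
$$|\hat\varphi_J(n)|\ge\tfrac12\quad(n\in J),\qquad\|\varphi_J\|_p^2=L^\alpha .$$
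Consequently
$$D(w)\le4K_p(w). \tag{3.1}$$

The Weiss property will provide a reverse inequality for all restrictions of a weight. We show that this can only happen if the density of the weight is bounded.

**Lemma 3.1.** *Let $w\colon\mathbb Z\to[0,1]$ be finitely supported and let $W\ge1$. Suppose that*
$$K_p(w\mathbf 1_S)\le W\max\{1,D(w\mathbf 1_S)\}\qquad\text{for all }S\subset\mathbb Z.$$
*Then $D(w)\le C_pW^{1/\alpha}$.*

*Proof.* Let $D=D(w)>0$ be attained at $J$, and put $L=|J|$, so that $w(J)=DL^\alpha$. Let $m$ be the least positive integer with $m^\alpha>256W$, and set
$$\delta=\frac1{\pi m},\qquad c=\frac{2}{1-2^{-\alpha}}.$$
It suffices to show that $\delta D<2c$. Suppose instead that $\delta D\ge2c$.

*Step 1: a random Bohr set.* Choose $(\tau,\theta)$ uniformly in $[0,2\pi)^2$ and let
$$S=\{n\in J\cap\mathbb Z:\operatorname{dist}(n\tau+\theta,2\pi\mathbb Z)\le1/m\}.$$
For $n\ne n'$, the map $(\tau,\theta)\mapsto(n\tau+\theta,n'\tau+\theta)$ is a surjective endomorphism of the two-dimensional torus, so it preserves Haar measure. The events $\{n\in S\}$, $n\in J\cap\mathbb Z$, are therefore pairwise independent and have probability $\delta$.

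For dyadic $I\subset J$ with $|I|\ge1$, the variable $Y_I=w(S\cap I)$ thus satisfies
$$\mathbb EY_I=\delta w(I)\le\delta D|I|^\alpha,\qquad\operatorname{Var}Y_I\le\delta w(I).$$
The variance bound uses $w\le1$.

*Step 2: pruning.* Call $I$ *overfull* if $Y_I>2\delta D|I|^\alpha$. In that event $Y_I-\mathbb EY_I\ge Y_I/2>\delta D|I|^\alpha$, and hence
$$Y_I\le\frac{2(Y_I-\mathbb EY_I)^2}{\delta D|I|^\alpha}.$$
Taking expectations and summing over the lengths $|I|=1,2,4,\dots$, we obtain
$$\mathbb E\sum_{I\text{ overfull}}Y_I\le\sum_I\frac{2w(I)}{D|I|^\alpha}\le\frac{c\,w(J)}{D}\le\frac{\delta w(J)}2.$$

Let $\omega$ be the restriction of $w$ to the points of $S$ that lie in no overfull interval. Then $D(\omega)\le2\delta D$ and $\mathbb E\,\omega(J)\ge\delta w(J)/2$. It follows that
$$Z:=\frac{\omega(J)}{2\delta DL^\alpha}\qquad\text{satisfies}\qquad0\le Z\le1,\quad\mathbb EZ\ge\tfrac14.$$

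*Step 3: a test function.* Let
$$f(t)=\sum_{j=0}^{m-1}e^{-ij\theta}\varphi_J(t-j\tau),\qquad\text{so that}\qquad\hat f(n)=\hat\varphi_J(n)\sum_{j=0}^{m-1}e^{-ij(n\tau+\theta)}.$$
For $n\in S$ we have $|\hat f(n)|\ge m/4$. Since $2\delta D\ge1$, the hypothesis applied to $\omega$ gives $\omega(J)m^2/16\le2\delta DW\|f\|_p^2$, that is,
$$Z\,m^2L^\alpha\le16W\|f\|_p^2. \tag{3.2}$$

On the other hand, Jensen's inequality and orthogonality in $\theta$ yield
$$\mathbb E_\theta|f(t)|^p\le\Big(\sum_j|\varphi_J(t-j\tau)|^2\Big)^{p/2}\le\sum_j|\varphi_J(t-j\tau)|^p .$$
Thus $\mathbb E\|f\|_p^p\le mL^{\alpha p/2}$. Now raise (3.2) to the power $p/2$, use $Z\le Z^{p/2}$, and take expectations. We obtain $m^{p-1}\le4(16W)^{p/2}$. Hence $m^\alpha\le4^{2/p}\cdot16W\le256W$, contrary to the choice of $m$. ∎

### 3.2 Normal semigroups

**Theorem 3.2.** *Let $1<p<2$ and let $A$ be a normal operator generating a bounded semigroup on a Hilbert space. The following are equivalent.*

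*(a) $A$ has the scalar $p$-Weiss property.*

*(b) $A$ has the Hilbert $p$-Weiss property.*

*(c) $\sup_{k\in\mathbb Z}K_p(w_k)<\infty$.*

*Proof.* The implication (b)⇒(a) is trivial.

(c)⇒(b). Let $B$ satisfy (1.1). By Lemma 2.1 we may assume that $[B]\le1$. For $\|v\|\le1$, the vector $x=E(Q_n)Bv$ lies in $X$ and has $[x]\le1$. Therefore $\|E(Q_n)B\|^2\le w_0(n)$. We apply this observation and Lemma 2.4(a) to each rescaled system, and obtain
$$\|\Pi_k\Phi_Bu\|\le c_0K_p(w_k)^{1/2}\|u\|_p$$
whenever $u$ vanishes outside $[0,2^{-k}]$. By Lemma 2.5, $B$ is $p$-admissible.

(a)⇒(c). Since $\mathcal A=\mathcal W$, the open mapping theorem gives $W_0\ge1$ such that $\|\Phi_b\|^2\le W_0[b]$ for all $b\in\mathcal W$. This inequality is invariant under rescaling. It therefore suffices to bound $K_p(w_0)$ in terms of $W_0$ and $p$.

Let $N\subset\mathbb Z$ be finite, and for $n\in N$ choose $x_n\in E(Q_n)X$ with $[x_n]\le1$. Put $w(n)=\|x_n\|^2\le1$ on $N$ and $w=0$ elsewhere. For $S\subset N$ let $x_S=\sum_{n\in S}x_n$.

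If $|I|\le1$, then $Q_I$ lies in a single $Q_n$. If $|I|\ge1$, then $\|E(Q_I)x_S\|^2=w(S\cap I)$. Hence
$$[x_S]\le\max\{1,D(w\mathbf 1_S)\}. \tag{3.3}$$
Lemma 2.4(b) now gives
$$K_p(w\mathbf 1_S)\le c_0^2\|\Phi_{x_S}\|^2\le c_0^2W_0\max\{1,D(w\mathbf 1_S)\}.$$
By Lemma 3.1, $D(w)\lesssim W_0^{1/\alpha}$. Taking $S=N$ in the last display, we conclude that $K_p(w)\lesssim W_0^{1+1/\alpha}$, with a constant depending only on $p$.

Since $[E(Q_n)x]\le[x]$, we can let $\|x_n\|^2$ tend to $w_0(n)$ for each $n\in N$. Letting $N$ exhaust $\mathbb Z$ finishes the proof. ∎

For strongly stable semigroups, the sets $F_k$ alone determine the critical exponent. Note that these sets do not depend on $p$.

**Corollary 3.3.** *Let $A$ be normal, $T$ strongly stable and $1<p<2$. Consider the condition*
$$\sup_kK_p(\mathbf 1_{F_k})<\infty. \tag{3.4}$$

*(a) The scalar $p$-Weiss property implies (3.4).*

*(b) Condition (3.4) implies the Hilbert $r$-Weiss property for every $r\in(p,2]$.*

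*(c) If only finitely many $F_k$ are nonempty, then (3.4) implies the Hilbert $p$-Weiss property.*

*In particular, the exponents in $(1,2]$ for which $A$ has the Hilbert Weiss property form either the empty set or an interval containing $2$.*

*Proof.* Part (a) follows from Theorem 3.2 and (2.2).

For (b) and (c), let $r\in[p,2]$ and $\varepsilon=1/p-1/r$, and let $B$ satisfy (1.1) with exponent $r$. By (2.1),
$$2^{-k\alpha}\|E(Q_{I_{k,n}})P_kB\|^2\lesssim2^{2k\varepsilon}\mathbf 1_{F_k}(n).$$
Rescale and apply Lemma 2.4(a) to $P_kB$. Together with the bound $\|T(t_0)P_k\|\le\exp(-2^{k-1}t_0)$, this gives
$$\|P_k\Phi_Bu\|\lesssim2^{k\varepsilon}\exp(-2^{k-1}t_0)\,\|u\|_p \tag{3.5}$$
whenever $u$ vanishes outside $[t_0,t_0+2^{-k}]$. For $r=p$, summing over $t_0\in2^{-k}\mathbb N_0$ shows that each $P_kB$ is $p$-admissible. This proves (c).

Now let $r>p$, and let $u_j$ be the restriction of $u$ to $[2^{-j},2^{1-j})$. Hölder's inequality gives $\|u_j\|_p\le2^{-j\varepsilon}\|u_j\|_r$. Cut this interval into $\max\{1,2^{k-j}\}$ pieces of length at most $2^{-k}$ and apply (3.5). We find
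$$\|P_k\Phi_Bu_j\|\lesssim a_{k-j}\|u_j\|_r,\qquad a_l=2^{l\varepsilon}\max\{1,2^l\}\exp(-2^{l-1}).$$
As $\varepsilon>0$, the sequence $(a_l)$ lies in $\ell^1(\mathbb Z)$. Since $E(i\mathbb R)=0$ and $r\le2$, Young's inequality yields
$$\|\Phi_Bu\|^2=\sum_k\|P_k\Phi_Bu\|^2\lesssim\sum_j\|u_j\|_r^2\le\|u\|_r^2. \qquad ∎$$

### 3.3 Groups

In this subsection $A$ need not be normal. We use Haase's decomposition theorem [6]: if $A$ generates a $\mathrm C_0$-group on a Hilbert space, then, with respect to an equivalent inner product, $A-iH$ is bounded for some self-adjoint operator $H$ with the same domain as $A$.

**Theorem 3.4.** *Let $1<p<2$, and let $A$ generate a $\mathrm C_0$-group on a Hilbert space such that $(T(t))_{t\ge0}$ is exponentially stable. Let $H$ be any operator as above. The following are equivalent.*

*(a) $A$ has the scalar $p$-Weiss property.*

*(b) $A$ has the Hilbert $p$-Weiss property.*

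*(c) $\{\lfloor h\rfloor:h\in\sigma(H)\}$ is a $\Lambda(p')$-set.*

*(d) $\{n\in\mathbb Z:\|R(in,A)\|\ge\varepsilon\}$ is a $\Lambda(p')$-set for every $\varepsilon>0$.*

*Proof.* None of the statements is affected by passing to an equivalent inner product. Let $A_0=iH-\frac12$, and let $V$ be the bounded operator $A-A_0$.

The operator $A_0$ is normal, and its sets $F_k$ are empty for $k\ne0$. Each of the sets $-F_0$ and $\sigma(H)$ lies in a bounded neighbourhood of the other. By Corollary 3.3, statements (a), (b) and (c) are equivalent for $A_0$.

The resolvents of $A$ and $A_0$ are bounded on $\operatorname{Re}\lambda\ge0$, and there
$$R(\lambda,A)=(I+R(\lambda,A)V)R(\lambda,A_0),\qquad R(\lambda,A_0)=(I-R(\lambda,A_0)V)R(\lambda,A). \tag{3.6}$$
So the two generators have the same space $X_{-1}$, and the same operators $B$ satisfy (1.1).

Suppose that $B$ is $p$-admissible for $A_0$. Let $x_0$ and $x$ be the mild solutions for $A_0$ and $A$, with the same input and zero initial state. Comparing Laplace transforms by means of (3.6) gives
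$$x(t)=x_0(t)+\int_0^tT(t-s)Vx_0(s)\,\mathrm ds.$$
Hence $B$ is $p$-admissible for $A$ in finite time, and by exponential stability also in infinite time. The argument is symmetric in $A$ and $A_0$. Thus (a), (b) and (c) are equivalent for $A$.

Finally, (3.6) shows that $\|R(in,A)\|$ is comparable to $(1+\operatorname{dist}(n,\sigma(H)))^{-1}$. This gives (c)⇔(d). ∎

## 4 Examples

### 4.1 The damped wave equation

**Example 4.1.** Let $\Omega\subset\mathbb R^d$ be a bounded domain, and consider
$$y_{tt}-\Delta y+ay_t=0$$
on $X=\mathrm H^1_0(\Omega)\times \mathrm L^2(\Omega)$. Assume that $a\in \mathrm L^\infty(\Omega)$ makes the semigroup exponentially stable, as any positive constant does. Then the scalar $p$-Weiss property fails for every $p\in(1,2)$.

Indeed, the undamped generator is $iH$ with $\sigma(H)=\pm\sigma(\sqrt{-\Delta})$. Fix $0\ne\chi\in \mathrm C_c^\infty(\Omega)$. For $\rho\ge1$, the function $\psi(\xi)=\chi(\xi)e^{i\rho\xi_1}$ satisfies $\|(\Delta+\rho^2)\psi\|\le C\rho\|\psi\|$. Hence $\operatorname{dist}(\rho,\sigma(\sqrt{-\Delta}))\le C$. A bounded neighbourhood of the set in Theorem 3.4(c) is therefore all of $\mathbb Z$, so that set is not a $\Lambda(p')$-set.

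### 4.2 The Schrödinger equation with fractional damping

**Proposition 4.2.** *Let $\Delta$ be the Dirichlet Laplacian on $\mathrm L^2(0,\pi)$, let $A_\eta=i\Delta-(-\Delta)^\eta$ for $\eta\ge0$, and let $1<p<2$.*

*(a) If $\eta\ge1$, then $A_\eta$ has the Hilbert $p$-Weiss property.*

*(b) If $0<\eta<1$, then $A_\eta$ does not have the scalar $p$-Weiss property.*

*(c) The operator $A_0=i\Delta-I$ has the scalar, or equivalently the Hilbert, $p$-Weiss property if and only if the squares form a $\Lambda(p')$-set.*

*Proof.* The eigenvalues of $-A_\eta$ are $n^{2\eta}+in^2$, $n\ge1$. Part (c) follows from Theorem 3.4. In part (a), which is the known analytic case, we have $F_k\subset\{0\}$. So (3.4) holds for every exponent in $(1,2)$, and Corollary 3.3(b) applies.

For (b), fix $M\in\mathbb N$. For large $k$ put
$$N=\lceil2^{(k-1)/(2\eta)}\rceil,\qquad\ell=\lceil2^{k+1}/N\rceil,\qquad n_j=N+j\ell\quad(0\le j<M).$$
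Here $2^k$ is comparable to $N^{2\eta}$, and $\ell=o(N^\eta)$ as $k\to\infty$ because $0<\eta<1$. For large $k$ we therefore have $(M\ell)^2\le2^k$ and $2^{k-1}\le n_j^{2\eta}<2^k$.

It follows that the integers $\nu_j=\lfloor2^{-k}n_j^2\rfloor$ belong to $F_k$ and satisfy
$$|\nu_j-2^{-k}N^2-\gamma j|\le1,\qquad\gamma:=2^{1-k}N\ell\ge4 .$$
In particular they are distinct. If $0\le t\le\frac12$ and $\gamma t\in2\pi\mathbb Z+[0,\frac1{2M}]$, then $|\sum_je^{i\nu_jt}|\ge M/2$. These $t$ form a set of measure at least $1/(8\pi M)$. Hence
$$K_p(\mathbf 1_{F_k})\ge\frac1M\Big\|\sum_je^{i\nu_jt}\Big\|_{p'}^2\gtrsim M^{1-\alpha}.$$
As $M$ is arbitrary, (3.4) fails. ∎

**Remark 4.3.** Rudin [17] showed that the squares are not a $\Lambda(4)$-set. So $i\Delta-I$ fails the scalar $p$-Weiss property for $1<p\le4/3$. It has the property for all $p\in(4/3,2)$ if and only if the squares are a $\Lambda(q)$-set for all $2<q<4$, which is Rudin's conjecture. We do not settle this conjecture, and to our knowledge it is open; see Lewko [14] and Demeter [3] for recent progress at $q=4$. The simplicity of the range $p<2$ observed in [16, Remark 5.5] for self-adjoint generators thus does not extend to normal ones.

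### 4.3 Prescribing the critical exponent

We use two theorems of Bourgain [1], both valid for each $p\in(1,2)$.

- There is a $\Lambda(p')$-set $F$ that is not a $\Lambda(q)$-set for any $q>p'$.
- There are a constant $C$ and sets $S_j\subset[0,2^j)\cap\mathbb Z$, $j\geq1$, with $\#S_j\ge2^{j\alpha}$ and $K_p(\mathbf 1_{S_j})\le C$.

**Proposition 4.4.** *Let $1<p<2$. For each of the intervals $[p,2]$ and $(p,2]$ there is an exponentially stable diagonal semigroup on $\ell^2$ whose generator has the Hilbert $r$-Weiss property, for $r\in(1,2]$, exactly when $r$ lies in that interval.*

*Proof.* For $[p,2]$, take the eigenvalues $-\frac12-in$, $n\in F$, and apply Corollary 3.3.

For $(p,2]$, consider all pairs of integers $1\le j\le m$. The numbers $k=m^2-j\ge0$ are pairwise distinct. For each pair, place one eigenvalue of $-A$ in each of the half squares
$$Q^+_{I_{k,n}}\subset Q_{I_{m^2,j}},\qquad n\in j2^j+S_j .$$
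Every nonempty $F_k$ is then a translate of some $S_j$. So (3.4) holds, and $A$ has the Hilbert $r$-Weiss property for $p<r\le2$.

Fix a pair $(j,m)$. Let $x$ have coefficient $2^{k\alpha/2}$ at each eigenvector belonging to this pair, and $0$ elsewhere. Then $\|x\|^2\ge2^{m^2\alpha}$, while $[x]=D(\mathbf 1_{F_k})\le4C$ by (3.1). Hence $w_{m^2}(j)\ge1/(4C)$ for $1\le j\le m$.

Another application of (3.1) gives $K_p(w_{m^2})\gtrsim m^{1-\alpha}$. By Theorem 3.2 the property fails for $r=p$. By Corollary 3.3 it then fails for all $r\in(1,p)$. ∎

The second example shows that the weights $w_k$ in Theorem 3.2 cannot be replaced by $\mathbf 1_{F_k}$, even for exponentially stable diagonal semigroups.

## 5 Applications to Banach input spaces

With a Banach input space, the input can cancel the oscillation of the semigroup. Let $A$ be normal, let $N\subset\mathbb Z$ be finite, and let $x_n\in E(Q_n)X$ for $n\in N$. For $z\in Q_n$ we have
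$$\operatorname{Re}\int_0^{1/2}e^{-t(z-in)}\,\mathrm dt\ge\tfrac12e^{-1/2}\cos\tfrac12>\tfrac14 .$$
The spectral theorem therefore gives
$$\sum_{n\in N}\|x_n\|^2\le16\Big\|\int_0^{1/2}T(t)u(t)\,\mathrm dt\Big\|^2,\qquad u(t):=\sum_{n\in N}e^{int}x_n. \tag{5.1}$$

**Theorem 5.1.** *Let $1<p<2$ and let $A$ be a normal operator generating a bounded semigroup on a Hilbert space. Then $A$ has the Banach $p$-Weiss property if and only if $\sup_k\sum_nw_k(n)<\infty$.*

*Proof.* Sufficiency is proved like (c)⇒(b) in Theorem 3.2, now using the second constant in Lemma 2.4(a).

For necessity, take $U=\mathcal W$ and let $B$ be the inclusion into $X_{-1}$. Then $[B]\le1$, so $M=\|\Phi_B\|$ is finite. This number does not change when $A$ is rescaled and $\mathcal W$ is given the corresponding norm. By Theorem 3.2 and (3.1), the number $D=\sup_kD(w_k)$ is finite as well. It suffices to bound $\sum_nw_0(n)$ in terms of $M$ and $D$.

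Choose $[x_n]\le1$ in (5.1). By (3.3), we have $[u(t)]\le\max\{1,D\}$ for all $t$. Hence
$$\sum_{n\in N}\|x_n\|^2\le16M^2\max\{1,D\}.$$
Now take the supremum over the $x_n$ and over $N$. ∎

We conclude with a converse of [16, Theorem 5.2].

**Corollary 5.2.** *Let $A$ be normal, $T$ strongly stable and $1<p<2$. The following are equivalent.*

*(a) $A$ has the Banach $p$-Weiss property.*

*(b) For every Banach space $U$, an operator $B\in\mathcal L(U,X_{-1})$ is $p$-admissible as soon as $\sup_{\|v\|\le1}\|\Phi_{Bv}\|<\infty$.*

*(c) $\sup_k\#F_k<\infty$.*

*Proof.* (c)⇒(a). The half squares $Q_J^+$, $J\subset I$, partition $Q_I\setminus i\mathbb R$. Hence
$$\sum_nw_k(n)\le\sum_{j\le k}2^{(j-k)\alpha}\,\#F_j,$$
and Theorem 5.1 applies.

(a)⇒(b). This is [16, Theorem 5.2]. It follows from the estimate $[Bv]\lesssim\|\Phi_{Bv}\|^2$.

(b)⇒(c). By (b), the inclusion of $U=\mathcal A$ into $X_{-1}$ is $p$-admissible, with some constant $M$. This constant is again invariant under rescaling, so it suffices to bound $\#F_0$ in terms of $M$ and $p$.

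Let $N\subset F_0$ be finite, and choose unit vectors $x_n\in E(Q_n^+)X$ in (5.1). Each value $y=u(t)$ lies in $P_0X$ and satisfies $\|E(Q_n)y\|^2=\mathbf 1_N(n)$. Cut the time axis into unit intervals, and use Lemma 2.4(a) together with $\|T(m)P_0\|\le e^{-m/2}$. This gives
$$\|\Phi_y\|^2\lesssim K_p(\mathbf 1_N)\lesssim(\#N)^{1-\alpha},$$
where the last step uses the inequalities of Hölder and Hausdorff–Young. By (5.1) we get $\#N\lesssim M^2(\#N)^{1-\alpha}$, and therefore $\#N\lesssim M^{2/\alpha}$. ∎

We do not know whether statement (b), restricted to Hilbert spaces $U$, implies the Hilbert $p$-Weiss property for these generators.
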